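# Coarse-Grained Universality in Equilibrium Lattice Models with Interactions of a Few kT

Claude

*Autonomous unpublished manuscript*

## Abstract

Chalk and Winfree showed that lattice molecules with pairwise contact energies can approximate arbitrary spatial distributions of labels. Their energies grow without bound, and they asked whether some form of universality survives in the liquid-like regime, where energies are of order $kT$ and rearrangement is fast. We show that one does, in their grand-canonical anisotropic model on the three-dimensional torus. The observable is the most frequent label in each of a fixed number of large voxels. For each even lattice side $L$ and label set, one interaction matrix with entries of magnitude at most $3.1\,kT$ serves all targets. Once the voxels are large enough, any Euclidean-invariant target can be approximated by small changes to the chemical potentials. Weak stimuli on some voxels make the system sample the corresponding conditional distribution. From a typical equilibrium microstate, a fresh sample appears within $O(L^3)$ sweeps, which is optimal for patterns of nonvanishing contrast. The construction uses $O(L^{12})$ species, its contrast may be very small, and we do not bound the required voxel size. We also prove that coarse-graining, anisotropy, and a minimum interaction strength are each necessary for universality with bounded energies on the torus.

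**Keywords and phrases** universality, Boltzmann liquids, molecular programming, continuous symmetry breaking, relaxation time

## 1 Introduction

A cell must hold a spatial arrangement firmly enough to use it, and loosely enough to change it. These demands pull in opposite directions. Strong bonds carry information over long distances, but they freeze the structures they build. Weak bonds keep molecules moving, but each one is wrong a fixed fraction of the time. It is natural to suspect that a weakly interacting mixture at equilibrium can form only simple patterns.

The Boltzmann liquids framework [4] makes this suspicion a mathematical question. It treats a lattice mixture as a stochastic neural network: the equilibrium distribution stores information, and the environment queries it by conditioning. Chalk and Winfree [5] proved that such mixtures are universal for distributions of molecular labels. Their construction assigns a uniquely addressed crystal to each target pattern and excludes mistakes with a large energy penalty. They expect it to rearrange very slowly, and they note that its observable has no evident clamping mechanism. They pose the task of finding a variant of universality, possibly with another observable, that holds with energies of order $kT$.

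Other universality results do not settle this question. De las Cuevas and Cubitt [7] simulate arbitrary spin models using couplings that vary with position and grow with the target. Crosson, Bacon, and Brown [6] compute reliably at a fixed temperature, but wire the circuit into the Hamiltonian site by site. In a mixture, every position obeys the same energy function, so the molecules must work out where they are as well as which pattern to show. Homogeneous models can sustain intricate order at positive temperature, as in the four-dimensional quasicrystals of Miękisz and Taati [13]. Here we also need prescribed probabilities for many patterns, and quick transitions among them.

In this paper we carry out the task in the grand-canonical anisotropic model of [5], observing the most frequent label in each large voxel. Our main result (Theorem 5) gives three properties at once, with contact energies of at most $3.1\,kT$:

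- Every Euclidean-invariant target distribution can be approximated.
- Weak local stimuli produce its conditional distributions.
- From a typical equilibrium microstate, the system draws a new sample, or answers a new stimulus, in $O(L^3)$ sweeps of the $L\times L\times L$ lattice.

The constants depend on the target and the accuracy. We first show that the changes of setting are needed (Theorem 3) and that the exponent three is optimal at fixed contrast (Theorem 4). As a complement, we show that with logarithmically growing energies, the original site-by-site observable is universal with polynomial relaxation from every initial state (Theorem 9).

The idea is to store the sample in a broken *continuous* symmetry. Each molecule carries six hidden angles, which tend to align with those of its neighbors. Three angles wind once around the torus and act as coordinates. The other three act as a shared random seed that selects the pattern. One molecule knows these quantities only roughly, but its error has a fixed distribution, whose effect on average composition can be inverted. Turning all the angles together costs no interaction energy, so the seed diffuses and the pattern changes with it.

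Several ingredients are classical. The twisted coupling is that of the chiral clock model [14], and the soft coordinates resemble the phason modes of incommensurate crystals [1]. Our control of the angles rests on theorems about the XY model [9, 10, 12, 16].

## 2 Lattice Models, Dynamics, and Observables

### 2.1 Model assumptions

We use the grand-canonical models of [5]. Every position holds one molecule, only nearest neighbors interact, and molecules exchange with a reservoir. Boundaries are periodic. We measure energy in units of $kT$ and time in sweeps, so that each position attempts one exchange per unit time.

### 2.2 Model formalization

Let $V=(\mathbb Z/L\mathbb Z)^3$, and let $O$ be the group of 24 rotations of the cube. The species set is $M=M_{\rm type}\times O$. A configuration $\sigma:V\to M$ has energy

$$G(\sigma)=\frac12\sum_{x\in V}\sum_{u}G^u_{\sigma(x),\sigma(x+u)}+\sum_{x\in V}G_{\sigma(x)},$$

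where $u$ ranges over the six unit displacements. Its probability is $P(\sigma)\propto e^{-G(\sigma)}$. The interaction energies satisfy

$$G^u_{i,j}=G^{-u}_{j,i},\qquad G^{Ru}_{(a,Ro),(a',Ro')}=G^u_{(a,o),(a',o')}\quad(R\in O).$$

The chemical potential $G_i$ depends only on the type. So does the *label*, an element of a finite set $K$ with $|K|\ge2$. The *strength* of the model is $\max|G^u_{i,j}|$. The model is *isotropic* if its interactions depend only on the two types.

For the dynamics, each position proposes a uniformly random species at rate one and accepts it by the Metropolis rule. Write $T_t$ for the semigroup, and $\sigma^{x,i}$ for $\sigma$ with species $i$ placed at $x$. The Dirichlet form is

$$\mathcal D_P(f)=\frac1{2|M|}\sum_{\sigma,x,i}\min\{P(\sigma),P(\sigma^{x,i})\}\,\big(f(\sigma^{x,i})-f(\sigma)\big)^2 .$$

The dynamics is reversible. For the process started in equilibrium, the spectral theorem therefore gives

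$$\mathbb E\big(f(\sigma_t)-f(\sigma_0)\big)^2\le2t\,\mathcal D_P(f),\qquad \mathcal D_P(T_tf)\le \mathbb E_P[f^2]/t. \tag{1}$$

### 2.3 Voxel patterns and stimuli

A *pattern* is a map $\beta:(\mathbb Z/n\mathbb Z)^3\to K$. As in [5], a distribution $Q$ on patterns is *Euclidean invariant* if translations and the rotations in $O$ preserve it.

▶ **Definition 1.** *Let $L=nb$. Voxel $v$ is the cube $bv+\{0,\dots,b-1\}^3$, and $\rho_{v,k}$ is the fraction of its molecules with label $k$. The* voxel pattern *$Y(\sigma)$ assigns to each voxel its most frequent label, with ties broken by a fixed order on $K$. The* contrast *of $\sigma$ is the minimum, over voxels, of the difference between the two largest fractions.*

The case $b=1$ is the observable of [5].

▶ **Definition 2.** *A class of models is* universal at strength $W$ *if, for all $n$, $K$, Euclidean-invariant $Q$, and $\varepsilon>0$, there are a voxel size $b$ and a model in the class, of strength at most $W$, with $D_{\rm KL}(Q\,\|\,P\circ Y^{-1})<\varepsilon$.*

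To describe inference, let *evidence* $\xi$ consist of a set $S$ of voxels and a label $\xi_v$ for each $v\in S$. It is *admissible* if $Q$ gives it positive probability, and then $Q_\xi$ denotes the conditional distribution. The *stimulus* for $\xi$, with intensity $\eta$, lowers by $\eta/b^3$ the energy of each molecule with label $\xi_v$ in a voxel $v\in S$. The new equilibrium is

$$P_\xi(\sigma)\propto P(\sigma)\exp\Big(\eta\sum_{v\in S}\rho_{v,\xi_v}(\sigma)\Big).$$

Empty evidence gives back $Q$ and $P$.

## 3 Obstructions to Liquid-Like Universality

### 3.1 Universality requires coarse-graining, a minimum strength, and anisotropy

Take $n=12$ and $K=\{+1,-1\}$. Let $Q_1$ be uniform on the two constant patterns. Let $s$ be the sequence $+,+,-,-$ repeated periodically, and let $Q_2$ be the law of a uniformly random translate of $v\mapsto s(v_1)s(v_2)s(v_3)$. Both targets are Euclidean invariant, and both are also invariant under reflections. By Pinsker's inequality, it suffices to bound total variation distances from below.

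▶ **Theorem 3.** *Consider any model of strength $W$ and any voxel size $b$. Let $\varepsilon_i$ be the total variation distance from the law of $Y$ to $Q_i$.*

*(a) We have $\varepsilon_1\ge 1/(2+2e^{12Wb^2})$.*

*(b) If $W\le0.01$, then $\varepsilon_1\ge0.1$.*

*(c) If the model is isotropic, then $\varepsilon_2\ge1/3$, whatever its strength.*

**Proof.** (a) Fix a voxel. Let $A_\pm$ be the event $Y\equiv\pm1$, and let $B_\pm$ be the event that $Y$ differs from that constant pattern at exactly the fixed voxel. Exchanging the contents of this voxel between two configurations is a bijection $A_+\times A_-\to B_+\times B_-$. It changes their total energy by at most $4W$ on each of $6b^2$ boundary edges. If $\varepsilon_1\le1/2$, it follows that $(1/2-\varepsilon_1)^2\le e^{24Wb^2}\varepsilon_1^2$, which gives the bound.

(b) Whatever its neighbors are, the conditional law at a site is at least $e^{-12W}$ times the law determined by the chemical potentials alone. Two such conditional laws are therefore within total variation distance $p=1-e^{-12W}<0.12$.

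By disagreement percolation [3], the influence of one voxel's configuration on another voxel is at most the probability that independent site percolation with parameter $p$ joins them. For two voxels six steps apart along an axis, counting self-avoiding paths bounds this by $b^3(5p)^{5b}<0.08$. If $\varepsilon_1<0.1$, however, conditioning on the two possible labels of the first voxel changes the law of the second label by at least $1-0.1/0.4=0.75$. This is a contradiction.

(c) We use a transfer-matrix form of reflection positivity [8]. Isotropy makes the layer-to-layer transfer matrix $T$ real and symmetric. Let $A$ be the matrix obtained from $T^{b-1}$ by inserting the label of a voxel that spans the $b$ layers. Reversing the layers does not change that label, so $A$ is symmetric too.

Let $C(d)$ be the expected product of the most frequent labels in two cubes of side $b$, displaced by $d$ sites along an axis. For $b\le d\le L-b$, expanding in an orthonormal eigenbasis of $T$ gives

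$$C(d)=\frac1{\operatorname{tr}T^L}\sum_{i,j}A_{ij}^2\,\lambda_i^{\,d-b+1}\lambda_j^{\,L-d-b+1}.$$

The target has $C(4b)=1$ and $C(6b)=-1$. If $b$ is odd, every term of $C(6b)$ is nonnegative, so $\varepsilon_2\ge1/2$.

If $b$ is even, both exponents are odd for even $d$. Write $C=C_+-C_-$, separating positive and negative terms. The inequality of arithmetic and geometric means, applied termwise, gives

$$C_+(4b)+C_-(4b)\le\tfrac12\big(C(4b-1)+C(4b+1)\big)\le1,$$

$$C_-(6b)\le\tfrac12\big(C_-(4b)+C_-(8b)\big)=C_-(4b).$$

Hence $1-2\varepsilon_2\le -C(6b)\le C_-(4b)\le(1-C(4b))/2\le\varepsilon_2$. ◀

Part (c) also shows that the boundary condition in the isotropic theorem of [5] cannot be replaced by periodic boundaries.

### 3.2 Patterns of fixed contrast need cubic time to change

▶ **Theorem 4.** *For any model started in equilibrium and any $\delta>0$,*

$$\Pr\big[Y(\sigma_t)\ne Y(\sigma_0)\big]\le P(\text{contrast}<\delta)+\frac{4|K|n^3\,t}{\delta^2b^3}.$$

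**Proof.** Only $b^3$ sites affect $\rho_{v,k}$, each by at most $b^{-3}$. Thus $\mathcal D_P(\rho_{v,k})\le1/(2b^3)$, and by (1) the mean squared change in $\rho_{v,k}$ is at most $t/b^3$. If the initial contrast is at least $\delta$, the pattern can change only if some fraction moves by at least $\delta/2$. Apply Chebyshev's inequality and sum over $v$ and $k$. ◀

For fixed $n$ and $\delta$, drawing a fresh sample from a nontrivial distribution therefore takes $\Omega(L^3)$ sweeps.

## 4 A Hidden Continuous Symmetry Enables Liquid-Like Universality

▶ **Theorem 5.** *For each $K$ and even $L\ge4$, there are $|K|L^{12}$ labeled anisotropic species types, and interactions of strength at most $3.1$, with the following property.*

*Let $Q$ be a Euclidean-invariant distribution on $n\times n\times n$ patterns, and let $0<\varepsilon<1$. There are positive constants $b_0,\eta,\delta,\tau$, depending only on $K$, $Q$, and $\varepsilon$, such that for every even $b\ge b_0$ and $L=nb$, the chemical potentials can be chosen in $[-\varepsilon,\varepsilon]$ so that the statements below hold. Here $\xi$ and $\xi'$ are any admissible evidence, possibly empty, and stimuli have intensity $\eta$.*

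*(a) We have $D_{\rm KL}(Q_\xi\,\|\,P_\xi\circ Y^{-1})<\varepsilon$. With $P_\xi$-probability at least $1-\varepsilon$, the contrast is at least $\delta$.*

*(b) Draw $\sigma_0$ from $P_{\xi'}$, and run the dynamics under the stimulus for $\xi$. For every $t\ge\tau L^3$,*

$$\mathbb E\,\big\|\operatorname{Law}\big(Y(\sigma_t)\mid\sigma_0\big)-Q_\xi\big\|_{\rm TV}<\varepsilon .$$

*In particular, the grand-canonical anisotropic model is universal at strength $3.1$.*

Part (b) conditions on the entire initial microstate. The later pattern is thus nearly independent of every detail of the earlier configuration.

### 4.1 One interaction matrix serves every target

Let $\mathbb T=\mathbb R/\mathbb Z$, let $q=L^2$, and let $\mathbb A\subset\mathbb T$ be the subgroup of multiples of $1/q$. Rotations act on $\mathbb T^6=\mathbb T^3\times\mathbb T^3$ by acting on each factor.

The species types are the pairs $(y,k)\in\mathbb A^6\times K$, and the label of $(y,k)$ is $k$. In orientation $o$, this type has *hidden angles* $z=oy$. Two neighbors with hidden angles $z$ and $z'$, the second displaced by $u$ from the first, have interaction energy

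$$-J\sum_{i=1}^6\cos 2\pi\big(z'-z-(u/L,0)\big)_i . \tag{2}$$

We will fix $J\in(0.506,0.516)$ in Section 4.2, so the strength is at most $6J<3.1$. Expression (2) is unchanged when the molecules are exchanged and $u$ is reversed. It is also rotation invariant, because rotations permute coordinates and change their signs.

The target enters only through positive functions $w_k$ on $\mathbb T^6$ that are rotation invariant and satisfy $\sum_kw_k=1$. We give type $(y,k)$ the chemical potential $-\log(|K|w_k(y))$.

Describe the molecule at $x$ by its hidden angles $z_x$, its label, and its orientation. Set

$$\psi_x=z_x-(x/L,0).$$

This is well defined on the torus, and it lies in $\mathbb A^6$ because $L$ divides $q$. The substitution removes the twist from (2). The Boltzmann distribution therefore has the following exact description:

- The six coordinates of $\psi$ are independent $q$-state clock ferromagnets, with total energy $H(\psi)=-J\sum_{x\sim x'}\sum_i\cos2\pi(\psi_x-\psi_{x'})_i$.
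- Given $\psi$, the labels are independent, and site $x$ has label $k$ with probability $w_k(\psi_x+(x/L,0))$.
- The orientations are independent and uniform.

### 4.2 The hidden angles fluctuate around a common phase

The *XY model* has one angle in $\mathbb T$ per site and energy $-J\cos2\pi(\psi_x-\psi_{x'})$ per edge. We use two published facts.

**(F1) Infrared bound** [10]. Consider this energy on a torus of even side, with any single-site measure on $\mathbb T$. For every nonzero torus momentum $p$,

$$L^{-3}\,\mathbb E\Big|\sum_xe^{2\pi i\psi_x}e^{ip\cdot x}\Big|^2\le\frac1{J\omega(p)},\qquad \omega(p)=\sum_{i=1}^3(1-\cos p_i).$$

Moreover, $(2\pi)^{-3}\int_{[-\pi,\pi]^3}dp/\omega(p)=0.50546\ldots$.

**(F2) Translation-invariant Gibbs states** [9, 12, 16]. The XY measures with zero boundary condition converge to a translation-invariant extremal Gibbs state $\mu$ on $\mathbb Z^3$, which is therefore mixing. For all but countably many $J$, every translation-invariant Gibbs state is a mixture of global shifts of $\mu$.

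Fix $J\in(0.506,0.516)$ outside the exceptional set. For $m\in\mathbb Z$, let $a_m=\mu[e^{2\pi im\psi_0}]$. The symmetry $\psi\mapsto-\psi$ shows that $a_m=a_{-m}$ is real. For $j\in\mathbb Z^6$, write $a_j=\prod_ia_{j_i}$ and $\chi_j(z)=e^{2\pi ij\cdot z}$.

Let $\bar m_i=L^{-3}\sum_xe^{2\pi i(\psi_x)_i}$ be the magnetization of coordinate $i$. The *common phase* $\Psi\in\mathbb T^6$ has coordinates $\Psi_i=\arg(\bar m_i)/2\pi$, with $\arg0=0$.

▶ **Lemma 6.** *Every $a_m$ is strictly positive. As $L\to\infty$ through even values, $|\bar m_i|\to a_1$ in probability, and $\Psi$ converges in law to the uniform distribution. For every $j\in\mathbb Z^6$ and every Riemann-integrable $\zeta$ on $\mathbb T^3$,*

$$L^{-3}\sum_x\zeta(x/L)\,\chi_j(\psi_x)-a_j\,\chi_j(\Psi)\int\zeta\ \longrightarrow\ 0\quad\text{in probability.} \tag{3}$$

**Proof.** *Local averages.* The conditional laws of the clock model are Riemann sums for those of the XY model. Any subsequential local limit of one coordinate of $\psi$ is therefore a translation-invariant XY Gibbs state. It is invariant under all global shifts, because the clock model is invariant under shifts by $1/q$. By (F2), $\psi$ converges locally to $\psi^0+s$, where $\psi^0\sim\mu^{\otimes6}$ and $s\in\mathbb T^6$ is independent and uniform.

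Let $m_j(x)$ be the average of $\chi_j(\psi_{x'})$ over the cube $x+\{0,\dots,\ell-1\}^3$. The product $\mu^{\otimes6}$ is mixing, so under the limiting law,

$$m_j(0)\to a_j\chi_j(s)\quad\text{in mean square as }\ell\to\infty. \tag{4}$$

*Local and global magnetizations agree.* Let $e_i$ be a unit vector of $\mathbb Z^6$, and let $\kappa_\ell(p)$ be the average of $e^{ip\cdot x}$ over the cube. Parseval's identity and (F1) give

$$\limsup_{L\to\infty}\mathbb E|m_{e_i}(0)-\bar m_i|^2\le\frac1{J(2\pi)^3}\int\frac{|\kappa_\ell(p)|^2}{\omega(p)}\,dp. \tag{5}$$

The right side tends to zero as $\ell\to\infty$, by dominated convergence. Together with (4), this shows that $|\bar m_i|\to|a_1|$ in probability. For $\ell=1$, the expectation in (5) equals $1-\mathbb E|\bar m_i|^2$. Hence $a_1^2\ge1-0.5055/J>0$.

*Positivity.* The Fourier coefficients $I_r(J)$ of $e^{J\cos2\pi\theta}$ are all strictly positive. Expanding the Boltzmann factors shows that every Fourier coefficient of a finite ferromagnet with zero boundary condition is nonnegative. The same holds in the limit, so $a_1>0$.

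Fix $m\ge2$. Under $\mu$, the $m$th power of a large cube's magnetization has mean close to $a_1^m>0$. Expanding the power gives a finitely supported integer vector $\nu$ with $\sum_x\nu_x=m$ and $\mu[e^{2\pi i\nu\cdot\psi}]>0$.

Take a box containing the origin and the support of $\nu$. Let $E$ be its edge set, and let $\mu'$ be $\mu$ with the Boltzmann factors on $E$ removed. As above, $\mu'$ has nonnegative Fourier coefficients. For any integer vector $\nu'$ on the box,

$$\mu[e^{2\pi i\nu'\cdot\psi}]=C\sum_{r\in\mathbb Z^E}\Big(\prod_{e\in E}I_{r_e}(J)\Big)\,\mu'[e^{2\pi i(\nu'+\partial r)\cdot\psi}],$$

where $C>0$ and $\partial r$ is the divergence of the integer flow $r$. The box is connected, so $\nu'+\partial r$ ranges over all integer vectors with the same coordinate sum as $\nu'$. Whether the left side is positive thus depends only on that sum. It is positive for $\nu$, and hence for the vector with the single entry $m$ at the origin. This proves $a_m>0$.

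*Proof of (3).* Let $\Pi_j=\prod_i(m_{e_i}(0)/a_1)^{j_i}$, reading a negative power as the corresponding positive power of the complex conjugate. This is a continuous local function. By (4),

$$\lim_{\ell\to\infty}\limsup_{L\to\infty}\mathbb E|m_j(0)-a_j\Pi_j|=0.$$

By (5) and $|\bar m_i|\to a_1$, we may replace $\Pi_j$ by $\chi_j(\Psi)$. By translation invariance, we may replace $m_j(0)$ by any $m_j(x)$. Finally, for fixed $\ell$, replacing $\chi_j(\psi_x)$ by $m_j(x)$ changes the sum in (3) by $o(1)$. Letting $L\to\infty$ and then $\ell\to\infty$ proves (3).

On the event that no $\bar m_i$ vanishes, the law of $\Psi$ is invariant under shifts by $\mathbb A^6$. This event has probability tending to one, so the limit law is uniform. ◀

### 4.3 Chemical potentials encode the target and its conditionals

We first assign a pattern $\beta_\phi$ to almost every seed $\phi\in\mathbb T^3$. The group $O$ acts freely on $\mathbb T^3$ outside a null set. Divide a measurable fundamental domain into sets of volume $Q(\beta)/24$, and put $\beta_\phi=\beta$ on the set belonging to $\beta$. Extend by $\beta_{R\phi}=R\beta_\phi$. Since $Q$ is rotation invariant, a uniform seed gives a sample of $Q$.

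For $(\theta,\phi)\in\mathbb T^6$, let $[n\theta]$ be the nearest point of $(\mathbb Z/n\mathbb Z)^3$ to $n\theta$, and define

$$F^*_k(\theta,\phi)=\mathbf 1\{\beta_\phi([n\theta])=k\}-1/|K|.$$

These functions are rotation invariant almost everywhere and sum to zero. Since $Q$ is translation invariant, for uniform $Z\in\mathbb T^6$ we have

$$\big(F_k^*(Z+(v/n,0))\big)_{v,k}\ \overset{d}{=}\ \big(\mathbf 1\{\beta(v)=k\}-1/|K|\big)_{v,k},\qquad\beta\sim Q. \tag{6}$$

Let $F_k$ be the convolution of $F_k^*$ with the product Fejér kernel of degree $N$. The $F_k$ are rotation-invariant trigonometric polynomials that sum to zero. They satisfy $|F_k|\le1$ and converge to $F_k^*$ in $L^1$ as $N\to\infty$.

For large $N$, the maximum of the $F_k$ is attained by a single label almost everywhere. Indeed, a label that never occurs under $Q$ has $F_k\equiv-1/|K|$ and is never maximal. For two labels that do occur, $F_k-F_{k'}$ is a nonzero trigonometric polynomial once $N$ is large, so its zero set is null.

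▶ **Lemma 7.** *Fix $N$. For every sufficiently small $c>0$, there are functions $w_k$, independent of $L$, that give chemical potentials in $[-\varepsilon,\varepsilon]$ and have the following property. Define*

$$X_{v,k}=\frac{\rho_{v,k}-1/|K|}{c},\qquad Z(\sigma)=\Psi+\Big(\frac{(1,1,1)}{2n},0\Big).$$

*Then $X_{v,k}-F_k(Z(\sigma)+(v/n,0))\to0$ in $P$-probability as $b\to\infty$ through even values.*

**Proof.** Thermal noise and averaging over a voxel will multiply the $j$th Fourier coefficient by

$$\lambda_j=a_j\prod_{i=1}^3\frac{\sin(\pi j_i/n)}{\pi j_i/n},$$

where a factor with $j_i=0$ is one. By Lemma 6, $\lambda_j$ vanishes only when one of $j_1,j_2,j_3$ is a nonzero multiple of $n$. In that case $\hat F_k(j)=0$, because in each of the first three coordinates $F_k^*$ is a step function on intervals of length $1/n$. We may therefore invert the multiplication by setting

$$g_k=\sum_{j:\,\lambda_j\ne0}\frac{\hat F_k(j)}{\lambda_j}\,\chi_j,\qquad w_k=\frac1{|K|}+c\,g_k .$$

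The multipliers are real, even, and rotation invariant. The $g_k$ are thus real rotation-invariant trigonometric polynomials that sum to zero. For small $c$, the $w_k$ are positive and $|\log(|K|w_k)|\le\varepsilon$.

Labels are independent given $\psi$. Up to an error that vanishes in probability, $X_{v,k}$ therefore equals the average of $g_k(\psi_x+(x/L,0))$ over voxel $v$. Apply (3) to each of the finitely many characters in $g_k$, taking $\zeta(u)$ to be $n^3\chi_j(u,0)$ on the rescaled voxel and zero elsewhere. The voxel average of that character is then $\lambda_j\chi_j(Z(\sigma)+(v/n,0))+o(1)$ in probability. Summing over $j$ proves the claim. ◀

**Proof of Theorem 5(a).** Set $\eta=h/c$, with $h$ to be chosen. The density of $P_\xi$ with respect to $P$ is proportional to $\exp(h\sum_{v\in S}X_{v,\xi_v})$.

For fixed $h$, $N$, and $c$, the vector $X$ is bounded. By Lemmas 6 and 7, it converges in law under $P$ to

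$$\mathbf F(Z)=\big(F_k(Z+(v/n,0))\big)_{v,k},\qquad Z\text{ uniform}.$$

The pattern $Y$ is the voxelwise argmax of $X$, and ties have probability zero in the limit. Hence $P_\xi\circ Y^{-1}$ converges to the distribution

$$p_\xi(\beta)\propto\mathbb E\Big[\exp\Big(h\sum_{v\in S}\mathbf F_{v,\xi_v}(Z)\Big)\mathbf 1\{\operatorname{argmax}\mathbf F(Z)=\beta\}\Big], \tag{7}$$

which does not depend on $c$.

Now let $N\to\infty$. Since $|F_k|\le1$ and $F_k\to F_k^*$ in $L^1$, equation (6) shows that $p_\xi$ tends to the distribution proportional to

$$Q(\beta)\exp\big(h\,|\{v\in S:\beta(v)=\xi_v\}|\big).$$

As $h\to\infty$, this distribution tends to $Q_\xi$.

There are finitely many patterns and finitely many choices of evidence. We can therefore choose $h$, and then $N$, so that for every admissible $\xi$, both $D_{\rm KL}(Q_\xi\|p_\xi)$ and $\|Q_\xi-p_\xi\|_{\rm TV}$ are less than $\varepsilon/2$. We also take $N$ so large that, under each tilt in (7), every voxel's largest coordinate of $\mathbf F$ leads by more than $3/5$ with probability greater than $1-\varepsilon/2$. Choose $c$ by Lemma 7 and put $\delta=c/2$. Part (a) follows for all large even $b$. ◀

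### 4.4 The pattern is resampled in cubic time

The next lemma shows that a slowly varying function of the microstate hardly depends on the common phase. We turn the two sublattices alternately through small angles. The cost of each turn is controlled by a second difference, as in Pfister's proof of the Mermin–Wagner theorem [15].

▶ **Lemma 8.** *There is an absolute constant $C$ with the following property. For every $\gamma\in\mathbb A^6$, there is a coupling $(\sigma,\sigma^\gamma)$ of two samples of $P$ such that $\psi(\sigma^\gamma)=\psi(\sigma)+\gamma$ and, for every real function $g$,*

$$\mathbb E|g(\sigma^\gamma)-g(\sigma)|\le C\,L^{3/2}\,\mathcal D_P(g)^{1/2}.$$

**Proof.** Since $q=L^2$, the shift $\gamma$ is a sum of at most $\lceil L^{3/2}\rceil$ elements $\alpha\in\mathbb A^6$ whose coordinates have size at most $2L^{-3/2}$. By the triangle inequality, it suffices to give a coupling for one such $\alpha$ with the bound $C\mathcal D_P(g)^{1/2}$.

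The torus is bipartite. Starting from $\sigma\sim P$, add $\alpha$ to the hidden angles at the even sites and redraw their labels using $w$. Call the result $\sigma'$. Do the same at the odd sites to obtain $\sigma''$. Global shifts preserve $H$, so $\sigma''\sim P$.

Let $\alpha_{\rm e}$ be the field equal to $\alpha$ at even sites and zero at odd sites. The law of $\sigma'$ has density $r=e^{H(\psi)-H(\psi-\alpha_{\rm e})}$ with respect to $P$. Taylor's theorem on each of the $3L^3$ edges gives

$$|H(\psi)-2H(\psi-\alpha_{\rm e})+H(\psi-2\alpha_{\rm e})|\le C_1L^3|\alpha|^2\le C_2 .$$

With $\mathcal Z=\sum_\psi e^{-H(\psi)}$, it follows that

$$\mathbb E_P[r^2]=\frac1{\mathcal Z}\sum_\psi e^{H(\psi)-2H(\psi-\alpha_{\rm e})}\le\frac{e^{C_2}}{\mathcal Z}\sum_\psi e^{-H(\psi-2\alpha_{\rm e})}=e^{C_2}.$$

Let $\bar g$ be the conditional expectation of $g$ given the odd sites. It takes the same value at $\sigma$ and $\sigma'$, so Cauchy–Schwarz gives

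$$\mathbb E|g(\sigma')-g(\sigma)|\le(1+e^{C_2/2})\,\mathbb E_P[(g-\bar g)^2]^{1/2}.$$

The even sites are independent given the odd sites. By the Efron–Stein inequality,

$$\mathbb E_P[(g-\bar g)^2]\le\sum_x\mathbb E_P\operatorname{Var}_x(g)\le C_3\,\mathcal D_P(g),$$

where $\operatorname{Var}_x$ is the variance conditional on all sites other than $x$. The last inequality holds because one exchange changes the energy by at most $40$. Each conditional probability is therefore at most $e^{40}/|M|$, and each acceptance probability is at least $e^{-40}$.

The configurations $\sigma'$ and $\sigma''$ agree at the even sites, so the same argument applies to that pair with the parities exchanged. ◀

**Proof of Theorem 5(b).** Keep the constants chosen for part (a), and let $B=e^{\eta n^3}$. Every stimulated equilibrium has density between $1/B$ and $B$ with respect to $P$. Let $D=dP_\xi/dP$, and let $T_t$ be the semigroup under the stimulus for $\xi$.

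Fix a pattern $\beta$ and a time $t\ge\tau L^3$, and put

$$f=\mathbf 1\{Y=\beta\}-p_\xi(\beta),\qquad g=T_t\Big(\operatorname{sign}(T_tf)\,\frac{dP_{\xi'}}{dP_\xi}\Big).$$

Then $|g|\le B^2$. Reversibility gives

$$\mathbb E_{P_{\xi'}}|T_tf|=\mathbb E_{P_\xi}[gf]=\mathbb E_P[g\,Df]. \tag{8}$$

By the formula for the Dirichlet form and by (1),

$$\mathcal D_P(g)\le B\,\mathcal D_{P_\xi}(g)\le B^5/t.$$

Draw $\sigma\sim P$ and an independent uniform $\gamma\in\mathbb A^6$, and form $\sigma^\gamma$ as in Lemma 8. Since $\sigma^\gamma\sim P$, we may evaluate the right side of (8) at $\sigma^\gamma$. Replacing $g(\sigma^\gamma)$ by $g(\sigma)$ then yields

$$\mathbb E_{P_{\xi'}}|T_tf|\le\big|\mathbb E[g(\sigma)\,(Df)(\sigma^\gamma)]\big|+CB^{7/2}\tau^{-1/2}. \tag{9}$$

We claim that the first term on the right tends to zero as $b\to\infty$, uniformly in $t$. Up to a normalizing factor that is bounded in $L$, the function $Df$ equals $U(X)$, where

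$$U(X)=\exp\Big(h\sum_{v\in S}X_{v,\xi_v}\Big)\big(\mathbf 1\{\operatorname{argmax}X=\beta\}-p_\xi(\beta)\big).$$

The function $U\circ\mathbf F$ on $\mathbb T^6$ is bounded and continuous almost everywhere. Its integral is zero by (7). By Lemmas 6 and 7 and the absence of ties,

$$\mathbb E\big|U(X(\sigma^\gamma))-U(\mathbf F(Z(\sigma^\gamma)))\big|\to0.$$

With probability tending to one, no magnetization vanishes, and then $Z(\sigma^\gamma)=Z(\sigma)+\gamma$. For fixed $\sigma$, the average of $U(\mathbf F(Z(\sigma)+\gamma))$ over $\gamma$ is a Riemann sum of mesh $1/q$. It tends to zero uniformly in $\sigma$. Since $|g|\le B^2$, the claim follows.

Summing (9) over $\beta$ gives

$$\mathbb E\big\|\operatorname{Law}(Y(\sigma_t)\mid\sigma_0)-p_\xi\big\|_{\rm TV}\le C|K|^{n^3}B^{7/2}\tau^{-1/2}+o(1).$$

Choose $\tau$, and then $b_0$, to make this less than $\varepsilon/2$ for all $\xi$ and $\xi'$. Since $\|p_\xi-Q_\xi\|_{\rm TV}<\varepsilon/2$, the proof is complete. ◀

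### 4.5 Logarithmic energies allow single-site labels and arbitrary initial states

By Theorem 3(a), the original observable of [5] requires unbounded energies. It does not, however, require kinetic traps.

▶ **Theorem 9.** *Let $b=1$, $n\ge3$, and $0<\varepsilon<1$. Let $Q$ be Euclidean invariant, with support of size $s$. There is an anisotropic model with $sn^3+1$ types and energies of magnitude $O(\log(sn/\varepsilon))$ such that $D_{\rm KL}(Q\,\|\,P\circ Y^{-1})<\varepsilon$. From every initial configuration, the law of $Y(\sigma_t)$ is within total variation distance $\varepsilon$ of $Q$ for all $t\ge\operatorname{poly}(s,n,1/\varepsilon)$.*

The proof, given in Appendix A.1, replaces each crystal of [5] by a space-filling chain that grows and shrinks at its ends.

## 5 Discussion

Complex spatial distributions do not require strong or reliable contacts. In Theorem 5, any species can sit next to any other at a cost of a few $kT$, and no single molecule reveals the pattern. The information is held collectively, in six coordinates that the interactions leave free. These coordinates play the part of a Boltzmann machine's hidden units. Their diffusion produces new samples, and a bias on the visible labels pulls them toward values consistent with the evidence.

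The costs of the construction are substantial. Lemma 7 divides by Fourier coefficients that decay rapidly, so a detailed target may have very small contrast and need very large voxels. Our use of (F2) gives no explicit value for $b_0$, and the constant $\tau$ may also be large. The number of species grows with $L$ because the species discretize a continuous symmetry. Whether bounded energies, fast rearrangement, and a contrast independent of the target can coexist remains open.

Theorem 5(b) concerns the visible pattern and a start in equilibrium, possibly under a different stimulus. It does not bound the worst-case mixing time of the microstate. Indeed, we expect states in which the angles wind the wrong number of times to be long lived. Theorem 9 handles all initial states, but uses growing energies. Obtaining both properties in one homogeneous model is a natural next problem.

Theorems 3 and 5 place the threshold strength for anisotropic universality between $0.01\,kT$ and $3.1\,kT$, and we do not expect either constant to be sharp. The canonical models, and the isotropic model with a boundary, remain to be studied at bounded strength for this observable.

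## A Appendix

### A.1 Proof of Theorem 9

The construction uses an unbiased reversible chain, in the spirit of Brownian computation [2]. We analyze it by canonical paths [11].

**Proof.** Let $m=n^3$ and $\Lambda=24sm^3/\varepsilon$. Let $Q'$ be the mixture of $Q$, with weight $1-\varepsilon/4$, and the uniform distribution on its support. Then $Q'$ is Euclidean invariant, and $Q'\ge1/\Lambda$ on that support.

*Construction.* Fix a Hamiltonian path $x_1,\dots,x_m$ of the torus. The types are a solvent and the pairs $(\beta,i)$, for $\beta$ in the support and $1\le i\le m$. Type $(\beta,i)$ has label $\beta(x_i)$, and the solvent has any label. Types $(\beta,i)$ and $(\beta,i+1)$ bind with energy $-3\log\Lambda$ when they have the same orientation $o$ and are displaced by $o(x_{i+1}-x_i)$. All other contacts have energy zero.

Choose the chemical potentials so that each oriented solvent has weight $1/24$ and every other oriented species has weight $\Lambda^{-3}$. Multiply this weight by $\Lambda^2Q'(\beta)$ when $i=1$, and by $\Lambda^2$ when $i=m$.

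We forget the orientations of solvent molecules, so that a solvent site has weight one. The projected process is again a reversible Markov chain. The equilibrium flow between two configurations that differ by the removal of one molecule is at least $1/|M|$ times the smaller of their probabilities.

*Equilibrium.* The bonds divide the nonsolvent molecules into chains, and the weight of a configuration is the product of the weights of its chains. A complete chain fills the torus and has weight $\Lambda Q'(\beta)$. The complete chains have total weight $24m\Lambda$, and conditional on one being present, the pattern has law $Q'$.

There are at most $24sm^3$ placed incomplete chains, each of weight at most $1/\Lambda$. Their weights sum to at most one, so all collections of incomplete chains together have weight at most $e$. Therefore

$$P(Y=\beta)\ge\frac{24m\Lambda}{24m\Lambda+e}\,(1-\varepsilon/4)\,Q(\beta).$$

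Both the KL divergence and the total variation distance are thus less than $\varepsilon/2$.

*Relaxation.* Order the chains of a configuration by the positions of their lowest-index molecules. Define a path to the all-solvent configuration by repeatedly removing the highest-index molecule of the first chain. The path has at most $m$ steps, and each step lowers the weight by a factor of at most $\Lambda^2$.

Suppose that a path passes through a configuration $\sigma'$ containing a chain. Its starting configuration is obtained from $\sigma'$ by extending the first chain and adding some incomplete chains. There are at most $m$ extensions, each multiplying the weight by at most $\Lambda^2$. The starting configurations of such paths therefore have total probability at most $em\Lambda^2P(\sigma')$.

Cauchy–Schwarz along the paths now gives

$$\operatorname{Var}_P(f)\le\sum_\sigma P(\sigma)\big(f(\sigma)-f(\text{all solvent})\big)^2\le em^2\Lambda^4|M|\,\mathcal D_P(f).$$

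The relaxation time is thus polynomial in $s$, $n$, and $1/\varepsilon$. Also, $\log(1/\min_\sigma P(\sigma))=O(m\log\Lambda)$. The standard spectral bound on mixing time [11] shows that, after polynomial time, the chain is within $\varepsilon/2$ of equilibrium from every initial state. ◀
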